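# How Many Examples per Class Does Model Developmental Safety Need? Tight Bounds for CLIP Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Model developmental safety asks that an updated model improve on a target task without getting worse on any protected task. Li et al. (2024) enforce it for CLIP classifiers through one empirical cross-entropy constraint per class. Their generalization guarantee leaves a complexity constant unspecified. We determine how far that guarantee can be improved.

We consider their task-dependent heads on a frozen image encoder of arbitrary dimension, with at most $m$ protected classes and temperature $\tau\le 1/3$. The learner receives $n$ examples per class. It must retain every class-wise cross-entropy loss up to a small $\epsilon$, and come within $\epsilon$ of the best safe heads on the target class. Up to logarithmic factors, the minimax sample size is
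$$n\asymp\frac{\min\{m,\,e^{\kappa/\tau}\}}{\tau^2\epsilon^2},$$
where $\kappa=1$ if the learner must output CLIP heads, and $\kappa=4/(3\sqrt3)\approx0.77$ if it may output any predictor. At low temperature, a replay buffer with fixed class sizes must therefore grow quadratically with the number of classes. The constrained program of Li et al., with a small slack, attains the first rate. A post-processing of its solution attains the second.

## 1 Introduction

Deployed classifiers are revised many times, and each revision can damage abilities that were already validated. Li et al. [1] call an update *developmentally safe* if it increases the loss of no protected task. They impose this by constraining the empirical loss on stored examples of each task. For CLIP models each task is a class, and each class gets its own text head.

Their statistical guarantee [1, Lemma 1] bounds the increase of each population loss by $O(C/\sqrt n+\sqrt{\log m/n})$. Here $n$ is the number of examples per class, and the Rademacher complexity of the loss class is assumed to be at most $C/\sqrt n$. The number $m$ of protected classes seems to matter only through a logarithm. However, the softmax loss of one class depends on the heads of all classes, so $C$ may itself depend on $m$. This raises two questions. How large is $C$? Can a different learner do better than uniform convergence suggests?

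We answer both, up to logarithmic factors, for cross-entropy retention with a frozen image encoder. Our contributions are as follows.

- **Lower bounds for every learner.** Retaining all classes while nearly optimizing the target takes $\tilde\Omega(\min\{m,e^{\kappa/\tau}\}/(\tau\epsilon)^2)$ examples per class in the worst case, where $\kappa=4/(3\sqrt3)$. For learners that output CLIP heads, the exponent rises to $1$. Both bounds hold even when only one class distribution is unknown.
- **The constant in the guarantee of [1].** We show that $C=\tilde O(\tau^{-1}\min\{m,e^{1/\tau}\}^{1/2})$ in every dimension. The program of [1], with slack $\epsilon/3$, is therefore nearly optimal among learners that output CLIP heads.
- **A post-processing that beats all such learners.** It attains the exponent $\kappa$. For $m=\lceil e^{1/\tau}\rceil$ it needs $\tilde O(m^{0.77}/\epsilon^2)$ examples per class, whereas outputting CLIP heads needs $\tilde\Omega(m/\epsilon^2)$.

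## 2 Related Work

**Continual learning and safe updates.** Follow-up work on [1] has improved its optimization complexity; see [2]. Certified parameter regions for model updates are studied in [3]. Chen, Papadimitriou and Peng [4] prove memory lower bounds for continual learning with specially constructed hypothesis classes. We ask how many examples the CLIP classifier itself needs.

**Multi-class generalization.** The closest upper bounds are those of Lei et al. [5] and Foster and Rakhlin [6]. For $K$ classes they give Rademacher complexity $\tilde O(\tau^{-1}\sqrt{K/n})$, and $\sqrt K$ is known to be tight for general $\ell_\infty$-Lipschitz losses. Two applications of scalar contraction give the $K$-free bound $O(\tau^{-1}e^{2/\tau}/\sqrt n)$. We reduce $e^{2/\tau}$ to $e^{1/(2\tau)}$, which is the correct exponent. Bounds for contrastive losses that stabilize in the number of negatives, such as [7], treat negatives as data. Our competing classes are trainable parameters.

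**Constrained and multi-distribution learning.** Class-wise constraints are a form of Neyman–Pearson classification [8]. Work on multi-distribution learning [9, 10, 11] shows that sampling tasks on demand can be much cheaper than fixing sample sizes in advance. We study fixed sizes, as in [1], and borrow the use of multiplicative weights [12] from that literature. Improper learning is known to help in logistic regression [13]. To our knowledge, the two temperature exponents found here are new.

**Techniques.** Our proofs use sensitivity sampling [14], Gaussian perturbation of parameters [15], the Gaussian representation of the exponential kernel [16], chaining of mutual information [17], offset Rademacher processes [18], and random thresholds as in priority sampling [19].

## 3 Notations and Preliminaries

**The model.** An instance has $K\ge2$ classes. Class $0$ is the target, and classes $1,\dots,K-1$ are protected. Class $k$ has a distribution $\mathfrak D_k$ of unit-norm image embeddings $x\in\mathbb R^d$. With the task-dependent heads of [1, Section 5.3], even of rank one, the normalized text embedding of each class can be any unit vector. A *model* is therefore a tuple $W=(w_0,\dots,w_{K-1})$ of unit vectors, called prototypes. Put $b=1/\tau$ and
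$$Z_W(x)=\sum_j e^{b\langle w_j,x\rangle},\qquad p_W(k|x)=\frac{e^{b\langle w_k,x\rangle}}{Z_W(x)}.$$
For a set $S$ of classes, let $p_W(S|x)=\sum_{k\in S}p_W(k|x)$. Let $p_W(k|x,S)=p_W(k|x)/p_W(S|x)$ for $k\in S$, and $0$ otherwise.

**Losses.** A *predictor* $p$ is any map from embeddings to distributions on the classes. Its loss on class $k$ is $\mathcal L_k(p)=\mathbb E_{x\sim\mathfrak D_k}[-\log p(k|x)]$. We write $\mathcal L_k(W)$ for $\mathcal L_k(p_W)$, and $\hat{\mathcal L}_k(W)$ for its average over $n$ examples of class $k$. Note that $-\log p_W(k|x)$ lies within $2b$ of $\log K$.

**Conventions.** Throughout, $\kappa=4/(3\sqrt3)$ and $b\ge3$. The letters $c$ and $C$ denote positive absolute constants. Tildes hide powers of $\log(mb/\epsilon)$.

## 4 Limits of the Retention-Centric Framework

### 4.1 Sample Complexity of Model Developmental Safety

Given the old model $W_{\rm old}$, let
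$$\mathrm{OPT}=\min\{\mathcal L_0(W):\ \mathcal L_k(W)\le\mathcal L_k(W_{\rm old})\text{ for all }k\ge1\}.$$

**Definition 1.** A predictor $p$ is an *$\epsilon$-solution* if $\mathcal L_0(p)\le \mathrm{OPT}+\epsilon$ and $\mathcal L_k(p)\le\mathcal L_k(W_{\rm old})+\epsilon$ for all $k\ge1$.

Some requirement on the target is needed, since otherwise one could return $W_{\rm old}$.

A learner receives $W_{\rm old}$ and $n$ independent examples of each class. Let $n_{\rm any}$ be the least $n$ for which some learner outputs an $\epsilon$-solution with probability at least $2/3$, on every instance with at most $m$ protected classes and in every dimension. Define $n_{\rm clip}$ in the same way for learners that output a model $W$.

**Theorem 1.** *There is an absolute constant $\epsilon_0>0$ such that, for $m\ge3$, $b\ge3$ and $0<\epsilon\le\epsilon_0$,*
$$n_{\rm clip}=\tilde\Theta\Big(\frac{b^2\min\{m,e^{b}\}}{\epsilon^2}\Big),\qquad n_{\rm any}=\tilde\Theta\Big(\frac{b^2\min\{m,e^{\kappa b}\}}{\epsilon^2}\Big).$$

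The lower bounds are Theorem 2, and the upper bound on $n_{\rm clip}$ is Theorem 3. For $n_{\rm any}$, use Theorem 3 when $m\le e^{\kappa b}$ and Theorem 4 otherwise.

### 4.2 Lower Bounds

**Theorem 2.** *Let $m,b,\epsilon$ be as in Theorem 1. Suppose a learner has $n$ examples of class $1$ and knows all other class distributions exactly. Suppose it outputs an $\epsilon$-solution with probability at least $2/3$ on every instance with at most $m$ protected classes and $d\le C(m+b^2/\epsilon)$. Then*
$$n\ge \frac{c\,b^2M}{\epsilon^2\log^2M},$$
*where*

*(a) $M=\min\{m,e^{\kappa b}\}$ if the output is an arbitrary predictor;*

*(b) $M=\min\{m,e^{b}\}$ if the output is a model $W$.*

In the hard instances, class $1$ is a *hub* that borders many *satellite* classes. Helping the target costs the hub some loss. That loss can be recovered only by learning most of the hub's borders, and each border receives a small share of the hub's examples. The proof is in Appendix A.1.

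**Remark.** If $m\le\frac12e^{\kappa b/2}$, the instance in (a) has exactly $m$ protected classes and gives $n\ge cb^2m/\epsilon^2$. Any protected class can play the hub. A buffer whose class sizes are fixed in advance therefore needs $\Omega(b^2m^2/\epsilon^2)$ examples in total. If $m\le\frac12e^{\kappa b/4}$, the bound on $n$ already holds in dimension $O(\log m+b^2/\epsilon)$. Part (a) also covers methods that fine-tune the image encoder, since they still output a predictor.

## 5 Optimal Retention-Centric Development of CLIP Heads

### 5.1 Generalization Analysis

We use the program of [1], with the target's cross-entropy as objective and a small slack:
$$\hat W\in\arg\min_W\ \hat{\mathcal L}_0(W)\quad\text{s.t.}\quad\hat{\mathcal L}_k(W)\le\hat{\mathcal L}_k(W_{\rm old})+\epsilon/3\quad\text{for all }k\ge1.\tag{1}$$

Both exponents come from the next lemma. Part (i) bounds how many classes can dominate a softmax somewhere. Part (ii) bounds how many can do so where a given class is also likely.

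**Lemma 1.** *For every model $W$ and class $k$,*
$$\text{(i)}\ \ \sum_j\max_{\|x\|\le1}p_W(j|x)\le e^{b},\qquad\text{(ii)}\ \ \sum_j\max_{\|x\|\le1}p_W(k|x)^{1/3}\,p_W(j|x)\le e^{\kappa b}.$$

**Theorem 3.** *For every class $k$, all unit vectors $x_1,\dots,x_n$, and independent uniform signs $\sigma_i$,*
$$\mathbb E\sup_W\frac1n\sum_i\sigma_i\log p_W(k|x_i)\le\frac{C\log(2n)}{\sqrt n}\min\big\{b\sqrt{K\log K},\ b^2e^{b/2}\big\}.$$
*Consequently, for $K\le m+1$, $\epsilon\le1$ and a suitable $n=\tilde O(b^2\min\{m,e^b\}/\epsilon^2)$, the model $\hat W$ is an $\epsilon$-solution with probability at least $0.9$.*

**Remark.** The first term of the minimum follows from [5, 6] up to logarithms; the second is the new part. If only the *mean* of $[\mathcal L_k(\hat W)-\mathcal L_k(W_{\rm old})]_+$ over the protected classes must be at most $\epsilon$, then $\tilde O(b^2/\epsilon^2)$ examples per class suffice (Appendix A.4). The extra factor in Theorem 1 comes from asking for a guarantee on each individual class.

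### 5.2 Promoting Developmental Safety via Post-processing

The most severe overfitting occurs where the true class has very small probability. A general predictor can cheaply raise the probabilities of a set $S$ of classes in such places. For $\eta>0$ and $k\in S$, define
$$\mathcal L_k^S(W)=\mathbb E_{x\sim\mathfrak D_k}\big[-\log\big(p_W(k|x)+2\eta\,p_W(k|x,S)\big)\big].$$

**Lemma 2.** *Let $\eta\le1/16$ and $n\ge Cb^2e^{\kappa b}\eta^{-2}\log^6(Kn/\eta)$. With probability at least $0.95$, for all models $W$ and all nonempty sets $S$,*
$$\sum_{k\in S}\big[\mathcal L_k^S(W)-\hat{\mathcal L}_k(W)\big]_+\le\eta|S|.$$

Algorithm 1 uses fresh examples to decide which sets to raise. Put $J=\lceil\log_2K\rceil+1$, $\eta=\epsilon/(16J)$ and $G=\log K+2b+1$.

> **Algorithm 1** (post-processing of $\hat W$)
>
> 1. Solve (1) on $n$ examples per class. Let $\lambda_1$ be uniform on the $K$ classes.
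> 2. For $t=1,\dots,n$:
>    - For $l=0,\dots,J-1$, let $S_l$ contain the $\min\{2^l,K\}$ classes of largest weight $\lambda_{t,k}$, breaking ties by index.
>    - Set $p_t(k|x)=\big(p_{\hat W}(k|x)+2\eta\sum_lp_{\hat W}(k|x,S_l)\big)/(1+2\eta J)$.
>    - Draw a fresh $x_{t,k}\sim\mathfrak D_k$ for each $k$, and set $r_{t,k}=-\log p_t(k|x_{t,k})-\hat{\mathcal L}_k(\hat W)$.
>    - Update $\lambda_{t+1,k}\propto\lambda_{t,k}\exp\big(r_{t,k}\sqrt{(\log K)/n}\,/G\big)$.
> 3. Output $\bar p=\frac1n\sum_tp_t$.

**Theorem 4.** *Let $\epsilon\le1$ and $n\ge Cb^2e^{\kappa b}\epsilon^{-2}\log^8(2Kn/\epsilon)$. Algorithm 1 uses $2n$ examples per class and outputs an $\epsilon$-solution with probability at least $0.85$.*

## 6 Conclusion

For task-dependent CLIP heads, the number of examples that each protected class needs grows linearly with the number of classes, until a threshold set by the temperature. Up to logarithmic factors, the threshold is $e^{1/\tau}$ for learners that output CLIP heads and $e^{4/(3\sqrt3\,\tau)}$ for arbitrary learners. At the temperatures used in [1], $\tau\le0.05$, both thresholds exceed a million classes, so the linear regime is the relevant one there.

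These are worst-case results, and we have not optimized the constants. They concern cross-entropy and fixed sample sizes. They do not address retention of accuracy or sampling on demand.

## A Proofs

### A.1 Proof of Theorem 2

Let $\chi(z)=e^z-1-z\ge0$. For positive probability vectors $p'$ and $p$,
$$\mathrm{KL}(p'\|p)=\sum_kp'_k\,\chi\big(\log(p_k/p'_k)\big).\tag{2}$$

**Lemma 3.** *Let $U$ be uniform on a finite set that is split into $Q$ blocks of equal size. Fix signs $s(x)$, draw $\sigma\in\{\pm1\}^Q$ uniformly, and put $\xi(x)=s(x)\sigma_B$ for $x$ in block $B$. Let $\gamma\le1/2$. A learner sees $n$ draws from a law $P_\sigma$ with $\mathrm{KL}(P_\sigma\|P)\le\gamma^2$ for a fixed $P$, and outputs a real function $\phi$. If*
$$\mathbb E_U[\gamma\xi\phi-\chi(\phi)]\ge\beta\gamma^2$$
*with probability at least $2/3$, then $n\gamma^2\ge4\beta Q/9-\log2$.*

*Proof.* The concave functions $z\mapsto\pm\gamma z-\chi(z)$ have their maxima in $[-1,1]$. We may therefore clip $\phi$ to this interval, on which $\chi(z)\ge z^2/3$.

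Fix $\phi$, and let $\mu_B$ be the mean of $s\phi$ on block $B$. Then $\mathbb E_U[\xi\phi]=Q^{-1}\sum_B\sigma_B\mu_B$ and $Q^{-1}\sum_B\mu_B^2\le\mathbb E_U\phi^2$. With $\lambda=2Q/(3\gamma^2)$, the bound $\cosh z\le e^{z^2/2}$ gives
$$\mathbb E_\sigma\exp\big(\lambda\,\mathbb E_U[\gamma\xi\phi-\phi^2/3]\big)\le1.$$
A function $\phi$ independent of $\sigma$ thus succeeds with probability at most $e^{-2\beta Q/3}$. Data processing gives $I(\sigma;\phi)\ge\frac23\cdot\frac23\beta Q-\log2$. On the other hand, $I(\sigma;\phi)\le n\gamma^2$. ∎

**Common setup.** Put
$$a=\sqrt{32\epsilon},\qquad\gamma=24a,\qquad t=2a^2,\qquad r=\lfloor b^2\rho^2/a^2\rfloor,$$
where $\rho\in\{1/2,1/b\}$ is chosen below. Take $\epsilon_0$ small enough that $a\le1/96$ and that the term $\log 2$ in Lemma 3 is negligible. This is possible because we will have $Q\ge r\ge1/(2a^2)$.

Let $e_0,e_*,f_1,\dots,f_r$ be orthonormal, and let $v_1,\dots,v_N$ be unit vectors orthogonal to them. All data are orthogonal to $e_*$. We specify prototypes of norm at most $1$ and complete them to unit vectors along $e_*$.

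The classes are the target $0$, the hub $1$, and satellites $\bar1,\dots,\bar N$. There are points $x_{jis}$ for $j\le N$, $i\le r$ and $s=\pm1$, whose component in the span of the $f_i$ is $s\sqrt\rho f_i$. Let $U$ be uniform on these points. For hidden signs $\sigma_{ji}$, put $\xi(x_{jis})=s\sigma_{ji}$.

The old satellite prototypes will be orthogonal to the $f_i$ and have squared norm at most $1-\rho$. We obtain a comparison model $W^\sigma$ from $W_{\rm old}$ by shrinking $w_1$ and by *tilting* each satellite:
$$w_{\bar l}\ \mapsto\ w_{\bar l}-\frac{a}{b\sqrt\rho}\sum_i\sigma_{li}f_i.$$
The tilt adds at most $\rho$ to the squared norm. It changes the logit of $\bar l$ at $x_{jis}$ by $-as\sigma_{li}$. Every satellite distribution will be symmetric in $s$, so this change has mean zero under it.

The *weight* of a class at a point is the exponential of its logit, up to a common rescaling at that point. For a pair $(j,i)$, let $Z_\pm$ be the total weight under $W^\sigma$ at the point of that pair where $\xi=\pm1$.

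**Part (a): the instance.** The signs $\sigma_{ji}$ are independent. Set
$$x_{jis}=\sqrt{1-\rho}\,\Big(\tfrac1{\sqrt3}e_0+\sqrt{\tfrac23}\,v_j\Big)+s\sqrt\rho f_i,$$
$$w_0=w_1=\sqrt{1-\rho}\,e_0,\qquad w_{\bar l}=\sqrt{1-\rho}\,\Big(-\tfrac13e_0+\tfrac{2\sqrt2}3v_l\Big).$$
At $x_{jis}$, classes $0$ and $1$ have weight $1$, and satellite $\bar l$ has weight
$$c_{jl}=\exp\big(-\kappa b(1-\rho)(1-\langle v_j,v_l\rangle)\big).$$
Take the $v_j$ orthonormal and $N=\min\{m-1,\lceil\frac12e^{\kappa b(1-\rho)}\rceil\}$. Then $\omega=\sum_{l\ne j}c_{jl}$ does not depend on $j$, and $\omega\le1/2$. The total weight is $Z=3+\omega$.

Let $\pi_k=\mathbb E_U\,p_{\rm old}(k|x)$, so that $\pi_0=\pi_1=1/Z\ge1/4$. Define
$$\mathfrak D_k(x)=U(x)\,p_{\rm old}(k|x)/\pi_k\quad(k\ne1),\qquad\mathfrak D_1=(1+\gamma\xi)U.$$
Only $\mathfrak D_1$ depends on $\sigma$, and $\mathrm{KL}(\mathfrak D_1\|U)\le\gamma^2$.

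**Part (a): a safe improvement exists.** Shrink $w_1$ so that its weight becomes $1-t$. Then
$$Z_\pm=2-t+e^{\mp a}+\sum_{l\ne j}c_{jl}\,e^{\mp a\sigma_{ji}\sigma_{li}}.$$
The mean of $Z_+$ and $Z_-$ is $2-t+(1+\omega)\cosh a\le Z-a^2$. By concavity, the mean of $\log(Z_\pm/Z)$ is at most $-a^2/4$. Hence the losses of the target and of every satellite fall by at least $a^2/4$.

Also $Z_--Z_+\ge2(1-\omega)\sinh a\ge a$ and $Z_-\le4$, so $\log(Z_-/Z_+)\ge a/4$. The hub's loss therefore changes by at most
$$-\log(1-t)-\gamma a/8\le3a^2-3a^2=0.$$
Thus $W^\sigma$ is feasible, and $\mathrm{OPT}\le\mathcal L_0(W_{\rm old})-a^2/4$.

**Part (a): finding one reveals $\sigma$.** Let $p$ be an $\epsilon$-solution. Its losses are finite, so it is positive at all the points $x_{jis}$. Put $\phi(x)=\log(p(1|x)/p_{\rm old}(1|x))$. By (2),
$$\sum_k\pi_k\big(\mathcal L_k(p)-\mathcal L_k(W_{\rm old})\big)=\mathbb E_U\mathrm{KL}(p_{\rm old}\|p)-\pi_1\gamma\,\mathbb E_U[\xi\phi]\ \ge\ -\pi_1\mathbb E_U[\gamma\xi\phi-\chi(\phi)].$$
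The left side is at most $\epsilon-\pi_0a^2/4$. Hence $\mathbb E_U[\gamma\xi\phi-\chi(\phi)]\ge a^2/4-4\epsilon=a^2/8$. Lemma 3 with $Q=Nr$ gives
$$n\ge cNb^2\rho^2/\epsilon^2.$$
If $m\le e^{\kappa b/2}$, take $\rho=1/2$, so that $N\ge m/2$. Otherwise take $\rho=1/b$, so that $N\ge cM$ and $b\le(2/\kappa)\log M$. This proves (a).

For the low-dimensional claim in Section 4.2, take $\rho=1/2$. Let the $v_j$ be the normalized $\pm1$ codewords of a binary linear code with $N\in((m-1)/2,m-1]$ words, length $O(\log m)$ and relative distance at least $1/4$. Such a code exists by the Gilbert–Varshamov bound. By linearity $\omega$ does not depend on $j$, and $\omega\le Ne^{-\kappa b/4}\le1/2$. The argument above used nothing else about the $v_j$.

**Part (b): the instance.** By (a), we may assume $m>e^{\kappa b}$. Then $b\le(\log M)/\kappa$, so it suffices to show $n\ge cM/\epsilon^2$.

Take $\rho=1/b$. Let $N\ge cM$ be the largest even integer not exceeding $\min\{m-1,e^{b-1}-1\}$. Let the $v_j$ form a regular simplex, so that $\sum_jv_j=0$. The signs $\sigma_{ji}$ are independent for $j\le N/2$, and $\sigma_{j+N/2,i}=-\sigma_{ji}$. Set
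$$x_{jis}=\sqrt{1-\rho}\,v_j+s\sqrt\rho f_i,\qquad y=e_0.$$
Then
$$\mathbb E_U[x]=\mathbb E_U[\xi x]=0.\tag{3}$$
The old prototypes are
$$w_0=w_1=\frac{\log N}{b}\,e_0,\qquad w_{\bar l}=\frac{(N-1)\log(N+1)}{Nb\sqrt{1-\rho}}\,v_l.$$
They meet the norm requirements because $\log(N+1)\le b(1-\rho)$.

At $y$, classes $0$ and $1$ have weight $N$, and each satellite has weight $1$. At $x_{jis}$, satellite $\bar j$ has weight $N+1$, the other satellites have weight $1$, and classes $0$ and $1$ have weight $z=(N+1)^{1/N}\le2$. The total there is $Z=2N+2z$, and $\nu=N/Z$ lies in $[1/4,1/2]$.

Let $U_l$ be uniform on the points $x_{lis}$, and define
$$\mathfrak D_0=\delta_y,\qquad\mathfrak D_1=\tfrac12\delta_y+\tfrac12(1+\gamma\xi)U,\qquad\mathfrak D_{\bar l}=\tfrac12\delta_y+\nu U_l+(\tfrac12-\nu)U.$$

**Part (b): a safe improvement exists.** Shrink $w_1$ so that its weight at $y$ becomes $N(1-t)$. The log-normalizer at $y$ changes by $\log(1-t/3)\le-2a^2/3$. At the other points,
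$$Z_\pm=2z+Ne^{\mp a}+N\cosh a,$$
because for each $i$ exactly half of the $\sigma_{li}$ are positive. The mean of $\log(Z_\pm/Z)$ is at most $\log\cosh a\le a^2/2$. Since $Z_--Z_+\ge2Na$ and $Z_-\le5N$, we again have $\log(Z_-/Z_+)\ge a/4$. The losses of the target, of each satellite and of the hub therefore change by at most
$$-\tfrac23a^2,\qquad\tfrac12\big(-\tfrac23a^2+\tfrac12a^2\big)<0,\qquad\tfrac12\big(-\tfrac23a^2+3a^2+\tfrac12a^2-\tfrac{\gamma a}8\big)<0,$$
respectively. Thus $\mathrm{OPT}\le\mathcal L_0(W_{\rm old})-2a^2/3$.

**Part (b): finding one reveals $\sigma$.** Consider $\Lambda=\frac12\mathcal L_0+\mathcal L_1+\frac1N\sum_l\mathcal L_{\bar l}$ at an arbitrary model $W$, whose prototypes we call $w'_k$.

The point $y$ contributes $3/2$ times the cross-entropy of $p_W(\cdot|y)$ relative to $p_{\rm old}(\cdot|y)$. This is minimized at $W_{\rm old}$. By (3), the other points contribute
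$$\mathbb E_U\big[(1+\tfrac\gamma2\xi)\log Z_W\big]-\frac{b\nu\sqrt{1-\rho}}N\sum_l\langle w'_{\bar l},v_l\rangle.$$
Also by (3), $\mathbb E_U[p_{\rm old}(k|x)\,x]$ is $0$ for $k=0,1$, and is $\nu\sqrt{1-\rho}\,v_l/N$ for $k=\bar l$. The last display therefore equals the $U$-average of the cross-entropy of $p_W$ relative to $p_{\rm old}$, plus $\frac\gamma2\mathbb E_U[\xi\log Z_W]$.

Let $\phi(x)=\frac1N\sum_l\log\big(p_W(\bar l|x)/p_{\rm old}(\bar l|x)\big)$. This function differs from $-\log(Z_W/Z_{W_{\rm old}})$ by a linear function of $x$. By (3),
$$\Lambda(W)-\Lambda(W_{\rm old})\ge\mathbb E_U\mathrm{KL}(p_{\rm old}\|p_W)-\tfrac\gamma2\mathbb E_U[\xi\phi].$$
Every satellite has old probability at least $1/Z$ at every $x_{jis}$. By (2) and convexity of $\chi$, the KL divergence is at least $\nu\chi(\phi)\ge\chi(\phi)/4$.

If $W$ is an $\epsilon$-solution, the left side is at most $\frac52\epsilon-\frac13a^2\le-a^2/4$. Hence $\mathbb E_U[2\gamma\xi\phi-\chi(\phi)]\ge a^2$. Apply Lemma 3 with $2\gamma$ in place of $\gamma$, with $P=\frac12\delta_y+\frac12U$, and with $Q=Nr/2$ blocks of four points. It gives $n\ge cN/\epsilon^2$. ∎

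### A.2 Proof of Lemma 1

Let $t\in\{0,1/3\}$. Let $x_j$ maximize $p_W(k|x)^t\,p_W(j|x)$ over the unit ball, with maximum value $s_j$. Put $\Sigma=\sum_js_j$ and $q_j=s_j/\Sigma$. Expectations below are over $j\sim q$. Write $\bar w=\mathbb Ew_j$ and $\bar x=\mathbb Ex_j$, and let $\mathrm{Ent}(q)$ be the entropy of $q$.

Jensen's inequality gives $\log Z_W(x)\ge b\langle\bar w,x\rangle+\mathrm{Ent}(q)$. Also $p_W(k|x)\le e^{b\langle w_k-w_j,x\rangle}$. Therefore
$$\log s_j\le b\,\langle(1-t)w_j+tw_k-\bar w,\ x_j\rangle-\mathrm{Ent}(q).$$
Since $\mathbb E\log s_j=\log\Sigma-\mathrm{Ent}(q)$, the entropies cancel on averaging. Applying Cauchy–Schwarz twice,
$$\begin{aligned}\frac{\log\Sigma}b&\le\mathbb E\langle w_j,(1-t)x_j-\bar x\rangle+t\langle w_k,\bar x\rangle\\&\le\sqrt{(1-t)^2-(1-2t)\|\bar x\|^2}+t\|\bar x\|\ \le\ \frac{(1-t)^2}{\sqrt{1-2t}}.\end{aligned}$$
The right side is $1$ for $t=0$ and $\kappa$ for $t=1/3$. ∎

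### A.3 Proof of Theorem 3

A *description of cost $D$* assigns to each model $W$ a random object whose law has KL divergence at most $D$ from a reference law that does not depend on $W$. If $W$ is a function of a random variable $\sigma$, the description has mutual information at most $D$ with $\sigma$. Costs of independent descriptions add. A description may use public randomness, in which case its cost is averaged over that randomness.

**Lemma 4.** *Let $\sigma\in\{\pm1\}^n$ be uniform, let $W$ be a function of $\sigma$, and let $f\in\mathbb R^n$ be a function of $W$ with $\mathbb E\|f\|^2\le V$. Let $D\ge1$. Suppose that for each integer $1\le R\le2n$, a description of cost $RD$ determines a vector $f_R$ with $\mathbb E\|f_R-f\|^2\le V/R$. Then $\mathbb E\langle\sigma,f\rangle\le C\sqrt{DV}\log(2n)$.*

*Proof.* For any random vector $g$ and $\lambda>0$, the Donsker–Varadhan inequality gives $\mathbb E[\lambda\langle\sigma,g\rangle-\lambda^2\|g\|^2/2]\le I(\sigma;g)$. Hence $\mathbb E\langle\sigma,g\rangle\le\sqrt{2I(\sigma;g)\,\mathbb E\|g\|^2}$.

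Draw the descriptions independently given $\sigma$, and telescope over $R=1,2,4,\dots,R^*$, where $n\le R^*<2n$. The term $f_1$ contributes at most $\sqrt{8DV}$. Each increment $f_{2R}-f_R$ has information at most $3RD$ and second moment at most $4V/R$, so it contributes at most $\sqrt{24DV}$. The remainder $f-f_{R^*}$ contributes at most $\sqrt V$, by Cauchy–Schwarz. ∎

We use two descriptions.

**Perturbation.** Let $|S|=H$ and $R>0$. For each $j\in S$, reveal $b(w_j+g_j/\sqrt R)$, where the $g_j$ are independent standard Gaussian vectors. The cost is $RH/2$. At any $x$ in the unit ball, the resulting estimates of $\log\sum_{j\in S}e^{b\langle w_j,x\rangle}$ and of $\log p_W(k|x,S)$ err by at most $2b\max_j|\langle g_j,x\rangle|/\sqrt R$. Their mean squared error is thus at most $Cb^2\log(2H)/R$.

Apply Lemma 4 at a maximizing $W$, with $f_i=\log p_W(k_i|x_i,S)+\log H\in[-2b,2b]$. For any $n'$ points with labels $k_i\in S$, this gives
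$$\mathbb E\sup_W\sum_{i\le n'}\sigma_i\log p_W(k_i|x_i,S)\le Cb\sqrt{n'H\log(2H)}\,\log(2n').\tag{4}$$
Taking $S$ to be all classes proves the first bound of the theorem.

**Sampling.** Let $\mu$ be a positive continuous function on the unit ball, possibly depending on $W$. Put $s_j=\max_{\|x\|\le1}\mu(x)p_W(j|x)$, $\Sigma=\sum_js_j$ and $q_j=s_j/\Sigma$. Since $s_j\le e^{2b}s_l$ for all $j,l$, we have $|\log(Kq_j)|\le2b$.

Reveal $R$ independent copies $z_1,\dots,z_R$ of
$$z=\big(bw_j,\,-\log(Kq_j)\big)+g,\qquad j\sim q,\quad g\sim N(0,I_{d+1}).$$
By convexity of KL, the cost is at most $\frac52b^2R$. Define
$$\tilde Z(x)=\frac KR\sum_{i\le R}e^{\langle z_i,(x,1)\rangle}.$$
The function $\log\tilde Z$ is convex, and $\mathbb E\tilde Z(x)=c(x)Z_W(x)$ with $c(x)=e^{(1+\|x\|^2)/2}$. For $\|x\|\le1$,
$$\mathbb E\Big(\frac{\tilde Z(x)}{c(x)Z_W(x)}-1\Big)^2\le\frac{e^2}R\sum_j\frac{p_W(j|x)^2}{q_j}\le\frac{e^2\,\Sigma}{R\,\mu(x)}.\tag{5}$$

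Take $\mu\equiv1$, so that $\Sigma\le e^b$ by Lemma 1(i). For unit $x$, estimate $\log(Z_W(x)/K)\in[-b,b]$ by $\log(\tilde Z(x)/(eK))$, clipped to $[-b,b]$. Writing $\zeta=\tilde Z/(eZ_W)$, the error is at most $\min\{2b,|\log\zeta|\}\le4b|\zeta-1|$.

Lemma 4 now applies with $D=\frac52b^2$ and $V=16e^2nb^2e^b$. It bounds the Rademacher average of $\log Z_W$ by $Cb^2e^{b/2}\log(2n)/\sqrt n$. The linear term $b\langle w_k,x\rangle$ adds at most $b/\sqrt n$. This proves the second bound.

**The guarantee for $\hat W$.** Let $W^*$ attain $\mathrm{OPT}$. Suppose $n\ge Cb^2\log(2K)/\epsilon^2$. By Hoeffding's inequality, with probability at least $0.95$, all empirical losses of $W_{\rm old}$ and $W^*$ are within $\epsilon/6$ of their means. On this event $W^*$ is feasible for (1), and so
$$\hat{\mathcal L}_0(\hat W)\le\mathrm{OPT}+\epsilon/6,\qquad\hat{\mathcal L}_k(\hat W)\le\mathcal L_k(W_{\rm old})+\epsilon/2\quad(k\ge1).\tag{6}$$
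For the stated $n$, symmetrization and McDiarmid's inequality give $\sup_W(\mathcal L_k-\hat{\mathcal L}_k)\le\epsilon/2$ for all $k$, with probability at least $0.95$. Here we use the first Rademacher bound when $m\le e^b$. Otherwise we use the second, whose extra factor satisfies $b<\log m$. Together with (6), this proves the claim. ∎

### A.4 Proof of Lemma 2

Put $\Gamma=e^{\kappa b}$. Fix $S$ with $|S|=H$, and write $u(x)=p_W(S|x)$.

Sampling alone does not estimate $u$ well. Where $u$ is tiny, it may miss the dominant prototypes and report a large value. Steps 1 and 2 build a test that detects such points.

**Step 1: a test for one class.** *For a class $k$, a level $\theta\in(0,1]$ and $\delta\le1/2$, there is a description of cost $Cb^2\Gamma\theta^{-1/3}\log(1/\delta)$ that determines a test with the following property. At each fixed $x$, with probability at least $1-\delta$, it accepts if $p_W(k|x)\ge\theta$ and rejects if $p_W(k|x)\le e^{-5}\theta$.*

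Let $\phi=-\log p_W(k|\cdot)$ and $t=\log(1/\theta)$. If $\phi>t$ on the whole unit ball, reveal this fact and always reject. This flag adds $\log2$ to the cost.

Otherwise, fix $x_0$ in the ball with $\phi(x_0)\le t$. Use sampling with $\mu=p_W(k|\cdot)^{1/3}$ and $R=\lceil C\Gamma\theta^{-1/3}\rceil$. Lemma 1(ii) gives $\Sigma\le\Gamma$. Also reveal $v=bw_k+g/10$ for a standard Gaussian $g$, at cost $50b^2$.

The function $\tilde\phi(x)=\log\tilde Z(x)-\langle v,x\rangle$ is convex. Consider any fixed point of the ball where $\phi\le t+5$. By (5), Chebyshev's inequality and $0\le\log c(x)\le1$, we have $|\tilde\phi-\phi|\le2$ there with probability at least $0.9$. Accept $x$ when $\tilde\phi(x)\le t+2$.

If $\phi(x)\le t$, the test accepts with probability at least $0.9$. If $\phi(x)\ge t+5$, choose $y$ on the segment from $x_0$ to $x$ with $\phi(y)=t+5$. With probability at least $0.8$,
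$$\tilde\phi(x_0)\le t+2<t+3\le\tilde\phi(y).$$
Convexity then forces $\tilde\phi(x)\ge\tilde\phi(y)$, so the test rejects. A majority vote over $O(\log(1/\delta))$ independent copies reduces the error to $\delta$.

**Step 2: a test for $S$.** Let $R\ge1$ and $c_0=e^{-5}/4$. For each $k\in S$, draw a public level $\theta_k$ uniformly from $(0,1/R]$, independently. Run Step 1 for each $k$ with $\delta=1/(20H)$, and accept if any of these tests accepts.

- If $u(x)\ge1/R$, some $k$ has $p_W(k|x)\ge\theta_k$ with probability at least $1-e^{-1}$. We then accept with probability at least $0.58$.
- If $u(x)\le c_0/R$, some $k$ has $p_W(k|x)>e^{-5}\theta_k$ with probability at most $e^5Ru(x)\le1/4$. We then accept with probability at most $0.3$.

A majority over $O(\log 2R)$ independent rounds errs with probability at most $1/R$ in either case. Since $\mathbb E\,\theta_k^{-1/3}=\frac32R^{1/3}$, the total cost is at most $Cb^2\Gamma HR^{1/3}\log(2K)\log(2R)$.

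**Step 3: estimating $\sqrt u$.** *There is a description of cost $Cb^2\Gamma HR\log(2K)\log(2R)$ that determines a function $\tilde u$ with values in $[0,1]$ such that, for each unit $x$,*
$$\mathbb E\big(\sqrt{\tilde u(x)}-\sqrt{u(x)}\big)^2\le3/R.\tag{7}$$

Estimate the numerator $\sum_{j\in S}e^{b\langle w_j,x\rangle}$ of $u$ by perturbation, with parameter $CRb^2\log(2H)$. Estimate the denominator $Z_W$ by $\tilde Z/e$, using sampling with $\mu=u$ and $\lceil CRH\Gamma\rceil$ draws. Since $p\le p^{1/3}$ on $[0,1]$, summing Lemma 1(ii) over $k\in S$ gives $\Sigma\le H\Gamma$.

Suppose $u(x)>c_0/R$. By (5) and Chebyshev's inequality, with probability at least $0.9$ the ratio $\hat u$ of the two estimates satisfies
$$|\log\hat u(x)-\log u(x)|\le\tfrac12\sqrt{c_0/(Ru(x))}\le\tfrac12.$$
This implies $|\sqrt{\hat u(x)}-\sqrt{u(x)}|\le1/\sqrt R$. The median of $O(\log2R)$ independent copies has the same accuracy with probability at least $1-1/R$.

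Let $\tilde u(x)$ be this median, capped at $1$, if Step 2 accepts $x$. Otherwise let $\tilde u(x)=0$. Outside an event of probability $2/R$, either the test accepts and the median is accurate, or the test rejects and $u(x)<1/R$. In both cases the squared error is at most $1/R$. It is always at most $1$, so (7) follows.

**Step 4: an offset process.** Define
$$\psi(u)=-\log(u+\eta),\qquad h(u)=\frac{\eta}{u+2\eta},\qquad B=\log(1+1/\eta)\ge2.$$
The inequality $\log(1+z)\ge z/(1+z)$ gives
$$-\log(u+2\eta)\le\psi(u)-h(u),\qquad\psi(u)+h(u)\le-\log u.\tag{8}$$
For $u,\tilde u\in[0,1]$, put $\zeta=\sqrt{(\tilde u+\eta)/(u+\eta)}$. Treating the cases $\zeta\ge1/2$ and $\zeta<1/2$ separately,
$$|\psi(\tilde u)-\psi(u)|=\min\{B,2|\log\zeta|\}\le2B|\zeta-1|\le\frac{2B\,|\sqrt{\tilde u}-\sqrt u|}{\sqrt{u+\eta}}.\tag{9}$$

Fix $n'\le Kn$ unit vectors $x_i$, and write $u_i=u(x_i)$. Let $W(\sigma)$ maximize $\sum_i[\sigma_i\psi(u_i)-h(u_i)]$, and put $X=\mathbb E\sum_i1/(u_i+\eta)\ge n'/2$. By (7) and (9), Lemma 4 applies to $f_i=\psi(u_i)$ with $V=12B^2X$ and $D=Cb^2\Gamma H\log^2(4Kn)$. Moreover, $\mathbb E\sum_ih(u_i)\ge\eta X/2$. Maximizing over $X$,
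$$\mathbb E\sup_W\sum_i[\sigma_i\psi(u_i)-h(u_i)]\le CB\sqrt{DX}\log(2n')-\frac{\eta X}2\le\frac{Cb^2\Gamma H\log^6(Kn/\eta)}{\eta}.\tag{10}$$

**Step 5: conclusion.** For nonempty $A\subseteq S$, let
$$\Delta_{A,S}=\sup_W\sum_{k\in A}\big(\mathcal L_k^S(W)-\hat{\mathcal L}_k(W)\big).$$
Write $\mathbb E_k$ and $\hat{\mathbb E}_k$ for the population and empirical means on class $k$. The two losses are the means of $-\log p_W(k|x,S)-\log(u+2\eta)$ and of $-\log p_W(k|x,S)-\log u$. By (8),
$$\Delta_{A,S}\le\sup_W\sum_{k\in A}(\mathbb E_k-\hat{\mathbb E}_k)\big[-\log p_W(k|x,S)\big]+\sup_W\sum_{k\in A}\big(\mathbb E_k[\psi-h]-\hat{\mathbb E}_k[\psi+h]\big).$$
Symmetrize each term with a ghost sample. In the second term, swapping an example with its ghost leaves the sum of the two $h$-values unchanged. The expectations of the two terms are therefore at most $2/n$ times the bounds (4) and (10), with $n'=n|A|$. This gives
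$$\frac{\mathbb E\Delta_{A,S}}H\le\frac{Cb\sqrt{\log(2K)}\,\log(2Kn)}{\sqrt n}+\frac{Cb^2\Gamma\log^6(Kn/\eta)}{\eta n}\le\frac\eta2.$$

Changing one example changes $\Delta_{A,S}$ by at most $4b/n$. There are at most $(2K)^H$ pairs $(A,S)$ with $|S|=H$. By McDiarmid's inequality and a union bound, with probability at least $0.95$, every $\Delta_{A,S}$ exceeds its mean by at most $CbH\sqrt{\log(2K)/n}\le\eta H/2$. For given $W$ and $S$, take $A$ to be the set of classes whose summand is positive. ∎

**The mean increase.** Repeat Step 5 with $S$ equal to all classes and with $\mathcal L_k$ in place of $\mathcal L_k^S$. Only the first term appears. Thus $n=\tilde O(b^2/\epsilon^2)$ gives $\sum_k[\mathcal L_k(W)-\hat{\mathcal L}_k(W)]_+\le K\epsilon/4$ for all $W$, with probability at least $0.95$. With (6), this proves the remark in Section 5.1.

### A.5 Proof of Theorem 4

With probability at least $0.9$, the first sample satisfies both (6) and the conclusion of Lemma 2. Condition on such a sample.

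Fix a round $t$, and put $S_{-1}=\emptyset$. A class $k\in S_l\setminus S_{l-1}$ has $\lambda_{t,k}\le2/|S_l|$, and it satisfies $\mathcal L_k(p_t)\le\mathcal L_k^{S_l}(\hat W)+2\eta J$. Applying Lemma 2 to each of the $J$ sets $S_l$ gives
$$\sum_k\lambda_{t,k}\big(\mathcal L_k(p_t)-\hat{\mathcal L}_k(\hat W)\big)\le2\eta J+2\eta J=\epsilon/4.$$

We have $|r_{t,k}|\le G$, so the regret bound for multiplicative weights [12] yields
$$\max_k\sum_tr_{t,k}\le\sum_t\langle\lambda_t,r_t\rangle+2G\sqrt{n\log K}.$$
The conditional mean of $r_{t,k}$ is $\mathcal L_k(p_t)-\hat{\mathcal L}_k(\hat W)$. Apply Azuma's inequality to each of the $K$ sums on the left and to the sum on the right. With probability at least $0.95$, for every $k$,
$$\frac1n\sum_t\mathcal L_k(p_t)\le\hat{\mathcal L}_k(\hat W)+\frac\epsilon4+CG\sqrt{\frac{\log(2K)}n}\le\hat{\mathcal L}_k(\hat W)+\frac\epsilon2.$$
By convexity of $-\log$, the left side is at least $\mathcal L_k(\bar p)$. Combining this with (6) shows that $\bar p$ is an $\epsilon$-solution. ∎
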